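\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\sgn}{sgn}

\title[The value of stochastic games of timing]{Simultaneous surprises and the value of stochastic games of timing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
On a probability space with one filtration for each of two players, we consider zero-sum games in which each player makes a bounded number of moves in $[0,T]$, some observed by the opponent and some hidden. The random payoff is continuous in the times of the moves once their order is fixed. Apart from boundary conditions at $0$ and $T$, it may depend on that order arbitrarily, and ties are broken by a fair coin. Assuming that the two flows of information are conditionally independent given a public one, we show that all such games have a value in randomized strategies if and only if no martingale of one player jumps together with a martingale of the other in $(0,T)$. For a common filtration, the condition is that all martingales are continuous on $(0,T)$. For arbitrary filtrations the condition is necessary but not sufficient, and each game has a value once one player's filtration is delayed by any amount outside a countable set.
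\end{abstract}

\maketitle

\section{Introduction}
On a probability space $(\Omega,\F,P)$ with filtrations $\bF^1$ and $\bF^2$, one for each player, we study the upper and lower values
$$\overline V:=\inf_{\beta}\sup_{\alpha}\E[U(\pi(\alpha,\beta))]\quad\text{and}\quad\underline V:=\sup_{\alpha}\inf_{\beta}\E[U(\pi(\alpha,\beta))].$$
Here $\alpha$ and $\beta$ are randomized non-anticipative strategies, and $\pi(\alpha,\beta)$ is the list of moves that they produce in $[0,T]$. A move is \emph{noisy} if the opponent observes it, and \emph{silent} otherwise. The payoff $U$ depends on all the moves. It is continuous in their times as long as their order is fixed, but inside $(0,T)$ it may jump in either direction when two moves change places. We ask for which filtrations $\overline V=\underline V$ holds in every such game.

Bayraktar and Zhou \cite{BZ} treat one noisy move per player and a common filtration; see \cite{Zhou} for a multi-player version. In discrete time it matters which player may react first \cite{BZd}. They show that this advantage disappears in continuous time if the payoff is uniformly right continuous in expectation. Their proof is a reduction to a Dynkin game. It relies on the fact that the first move leaves an optimal stopping problem whose data both players know, which is no longer so when moves are hidden or information is private.

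For Dynkin games, which end at the first move, the classical assumption is that it never pays to be first \cite{LM}. With a common filtration, randomization makes this assumption unnecessary \cite{TV,LS}. Asymmetric information is studied in \cite{Gr,GG}. The result closest to ours is that of De Angelis, Merkulov and Palczewski \cite{DMP}, who allow arbitrary filtrations but keep the classical assumption. Games with several moves and a first-mover advantage appear as duels with deterministic accuracies. Silent duels were solved in \cite{Re}, noisy duels in \cite{FK}, and particular mixed duels are surveyed in \cite{Ra}.

We show that the existence of the value is governed by the jumps of martingales. Call a common jump in $(0,T)$ of an $\bF^1$-martingale and an $\bF^2$-martingale a \emph{simultaneous surprise}. If the filtrations are conditionally independent given a public one (Assumption~\ref{as}), then every game in our class has a value if and only if there is no simultaneous surprise (Theorem~\ref{t1}). Thus all these games have a value on a common Brownian filtration, whereas on a common Poisson filtration there is a game with two silent moves per player that has none. Dynkin games with a common filtration have a value in both cases \cite{LS}, so they do not detect this difference. Unlike \cite{BZ,LS,DMP}, we do not allow the payoff to jump in time while the order of the moves is fixed.

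The proof places $\underline V$ and $\overline V$ between the values of two discrete games, each of which lets one player act first on all new information. We pass to the limit in the optimal strategies of the two favored players. We then let each limit strategy face a discrete imitation of the other, and couple the two resulting plays. They can be put in the same order except where the limit strategies move at the same instant. Such instants turn out to be public, and in the absence of simultaneous surprises one of the imitations can make its move slightly in advance.

Section 2 contains the model, the main results and two applications. The main proofs are in Section 3. In Section 4 we show that, for arbitrary filtrations, the value exists for all but countably many delays of one player's information.

\section{The setup and the main result}
Let $(\Omega,\F,P)$ be complete, let $T\in(0,\infty)$, and let $\bF^i=(\F^i_t)_{0\le t\le T}$, $i=1,2$, satisfy the usual conditions. Filtrations are kept constant after $T$, and martingales are c\`adl\`ag. Player $i$ randomizes with a \emph{seed} $u_i$. The seeds are uniform on $[0,1]$, and are independent of each other and of $\F$. We write $\bH^i=(\cH^i_t)$ for the completion of $(\F^i_t\vee\sigma(u_i))$, which is again right continuous. The facts that we use about predictable times and compensators can be found in \cite[Chapter I]{JS}.

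The players have disjoint finite alphabets. The sequences of actions allowed to Player $i$ form a finite nonempty set $W_i$ of words, closed under taking prefixes. Let $N$ bound the total number of moves of the two players. Each letter either is silent or carries a signal, and different letters may carry the same signal.

A \emph{play} is a list $\pi=((t_1,c_1),\dots,(t_k,c_k))$ of moves, with $0\le t_1\le\dots\le t_k\le T$, in which the letters of Player $i$ form a word of $W_i$. The order of the list matters even when times are equal. A \emph{record} of Player $i$ is a play $r$ containing only his letters, and $r(t)$ is the word formed by its moves in $[0,t]$. Its \emph{signal list} $\sig r$ is obtained by deleting the silent moves and replacing the other letters by their signals. For a signal list $x$, we write $x_{<t}$ and $x_{\le t}$ for its parts in $[0,t)$ and $[0,t]$.

Player 1 maximizes and Player 2 minimizes a payoff $U(\omega,\pi)$. An instant $t$ is \emph{calm} at $\omega$ if it does not pay to be first at $t$. That is, $U(\omega,\pi)\le U(\omega,\pi')$ whenever $\pi$ contains a move of Player 1 immediately followed by a move of Player 2, both at time $t$, and $\pi'$ is obtained by interchanging them.

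\begin{definition}
These data form a \emph{game of timing} if the following hold.
\begin{itemize}
\item[(U1)] $U(\cdot,\pi)$ is $\F$-measurable, $U(\omega,\cdot)$ is continuous in $(t_1,\dots,t_k)$ for each fixed word $c_1\cdots c_k$, and $U^*:=\sup_\pi|U(\cdot,\pi)|$ is integrable.
\item[(U2)] The instants $0$ and $T$ are calm.
\item[(U3)] If the last move of a play is made at time $T$, then deleting it does not hurt the player who made it.
\end{itemize}
\end{definition}

No adaptedness is required of $U$. The strategies below obey the Type I non-anticipativity condition of \cite{BZ}.

\begin{definition}
A \emph{strategy} $\alpha$ of Player $i$ assigns a record $\alpha^x$ to each $(\omega,u_i)$ and each signal list $x$ of the opponent. For every $t$, the word $\alpha^x(t)$ is jointly measurable in $(\omega,u_i,x)$ when $\Omega$ carries $\F^i_t$, and
\begin{equation}\label{na}
\alpha^x(t)=\alpha^{x_{<t}}(t).
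\end{equation}
\end{definition}

Strategies $\alpha$ and $\beta$ of Players 1 and 2 determine unique records with $r_1=\alpha^{\sig r_2}$ and $r_2=\beta^{\sig r_1}$. To find them, start with empty lists $x,y$, take the first instant at which $\alpha^x$ or $\beta^y$ emits a signal not yet listed, add the signals of that instant, and repeat. By \eqref{na} this leaves the records unchanged up to that instant, and the procedure ends after at most $N$ steps. Merging $r_1$ and $r_2$ gives the play $\pi(\alpha,\beta)$. If both players move at the same instant, a fair coin decides whose moves at that instant come first. This defines $\underline V\le\overline V$ as in the introduction, and the game \emph{has a value} if they are equal.

\begin{definition}
There is a \emph{simultaneous surprise} if, for some $\bF^1$-martingale $M^1$ and some $\bF^2$-martingale $M^2$,
$$P\big(\Delta M^1_t\,\Delta M^2_t\ne0\text{ for some }t\in(0,T)\big)>0.$$
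\end{definition}

Let $\bF^0$ be a filtration that satisfies the usual conditions and is contained in both $\bF^1$ and $\bF^2$. We call it, and its stopping times, \emph{public}.

\begin{assumption}\label{as}
Under some probability equivalent to $P$, for $\{i,j\}=\{1,2\}$ and all $t$,
\begin{equation}\label{ci}
\F^i_t\text{ and }\F^j_T\text{ are conditionally independent given }\F^0_t.
\end{equation}
\end{assumption}

We can now state the characterization.

\begin{theorem}\label{t1}
Under Assumption~\ref{as}, the following are equivalent.
\begin{itemize}
\item[(i)] There is no simultaneous surprise.
\item[(ii)] Every game of timing has a value.
\end{itemize}
In particular, if $\bF^1=\bF^2$, then every game of timing has a value if and only if all martingales are continuous on $(0,T)$. The implication from {\rm(ii)} to {\rm(i)} holds without Assumption~\ref{as}.
\end{theorem}

\begin{remark}
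Assumption~\ref{as} holds if $\bF^i=\bG^0\vee\bG^i$, where $\bG^0,\bG^1,\bG^2$ are independent under an equivalent probability. By Girsanov's theorem, this covers a bounded hidden state observed through public and private channels with independent Brownian noises. If in addition the $\bG^0$-martingales are continuous and no $\bG^1$-martingale has a fixed time of discontinuity, then (i) holds. Indeed, products of $\bG^0$- and $\bG^i$-martingales span a dense set of $\bF^i$-martingales, and two independent c\`adl\`ag processes can jump together only at fixed times of discontinuity of both.
\end{remark}

\begin{remark}
Without Assumption~\ref{as}, (i) does not imply (ii). Let $T=1$ and let $\omega$ be uniform on $\{-2,-1,0,1,2\}$. Player 1 knows from the start whether $\omega>0$, and if so he learns $\omega$ at time $1/2$. The same holds for Player 2 with $\omega<0$. There is no simultaneous surprise. Give the players one silent move each, at times $s$ and $t$ respectively, where a missing move counts as time $1$. Let
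$$U=\gamma(\omega)\,g(s\wedge t)\sgn(t-s)-8(1-s)1_{\{\omega=2\}}+8(1-t)1_{\{\omega=-2\}},$$
where $g(t)=1-|2t-1|$, $\gamma(0)=-1$, $\gamma(\pm1)=2$ and $\gamma(\pm2)=0$. At equal times the sign is read from the order of the play, so the coin makes it $0$ on average.

Let Player 2 move at $1/2-1/k$ if $\omega\ge0$, at $1/2$ if $\omega=-1$, and not at all if $\omega=-2$. Fix a strategy and a seed of Player 1, and let $k\to\infty$. The limiting payoffs at $\omega=1,2$ add up to at most $-2$. Those at $\omega\le0$ add up to $g(s)$, $1$ or $-1$, according as $s<1/2$, $s=1/2$ or $s>1/2$. Hence $\underline V\le-1/5$, and by symmetry $\overline V\ge1/5$.
\end{remark}

\subsection{A sufficient condition for a given game to have a value}
A public stopping time $\theta$ with values in $(0,T)\cup\{\infty\}$ is \emph{foreseeable by Player $i$} if it is $\bF^0$-predictable and no $\bF^i$-martingale jumps at $\theta$. It is \emph{foreseeable} if this holds for $i=1$ or for $i=2$. Consider the following condition on a game.
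\begin{itemize}
\item[(H)] For every $\bH^1$-stopping time $\tau$ and every $\bH^2$-stopping time $\rho$, there are foreseeable times $\theta_1,\theta_2,\dots$ such that, a.s.\ on $\{\tau=\rho\le T\}$, the instant $\tau$ is calm or equals some $\theta_l$.
\end{itemize}

\begin{theorem}\label{t2}
A game of timing that satisfies {\rm(H)} has a value. Moreover, for every $\eps>0$ each player has an $\eps$-optimal strategy under which, against any strategy of the opponent, the two players a.s.\ never move at the same instant. Condition {\rm(H)} holds in each of the following cases:
\begin{itemize}
\item[(a)] every instant is calm, the filtrations being arbitrary;
\item[(b)] $\bF^0=\bF^2\subset\bF^1$, and all $\bF^2$-martingales are continuous on $(0,T)$;
\item[(c)] \eqref{ci} holds under $P$ for $i=1,2$, and there is no simultaneous surprise.
\end{itemize}
\end{theorem}

Under (H), the value therefore does not depend on how ties are broken.

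\subsection{Two applications}
In this subsection we suppose either that Assumption~\ref{as} and (i) hold, or that (b) holds.

\begin{corollary}
Let $X$ and $Y$ be continuous processes with $\E[\sup_t(|X_t|+|Y_t|)]<\infty$. Consider the Dynkin game in which Player 1 receives $X_t$ if he stops first at $t$, $Y_t$ if Player 2 stops first at $t$, and a random amount $\xi$ if nobody stops. If $X_0\le Y_0$ and $X_T\le\xi\le Y_T$, then this game has a value in randomized stopping times.
\end{corollary}
\begin{proof}
It is a game of timing with one silent move per player.
\end{proof}

For these filtrations and continuous payoffs, the inequality $X_t\le Y_t$ assumed in \cite{DMP} is thus not needed at any $t\in(0,T)$.

Next consider a duel in a random environment. Each player has finitely many bullets, each of them silent or noisy. A shot of Player $i$ at time $t$ hits with probability $p^i_t(\omega)$, and the first player to hit wins one unit. If the $k$-th shot of a play has accuracy $p_k$, then $U=\sum_k\pm p_k\prod_{l<k}(1-p_l)$, with the plus sign for the shots of Player 1.

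\begin{corollary}
If $p^1,p^2$ are continuous processes with $p^i_0=0$ and $p^i_T=1$, then the duel has a value.
\end{corollary}
\begin{proof}
Multiply the accuracies by a continuous $[0,1]$-valued function that equals $1$ on $[0,T-\delta]$ and $0$ at $T$. The modified duel satisfies (U1)--(U3), so it has a value $V^\delta$. Let $\alpha$ be $\delta$-optimal in it, and let $\beta$ be any strategy of Player 2. Take an independent $\kappa$, uniform on $(T-2\delta,T-\delta)$. Let $\hat\alpha$ and $\hat\beta$ follow $\alpha$ and $\beta$ before $\kappa$ and fire all remaining bullets at $\kappa$.

Compare $(\hat\alpha,\beta)$ in the original duel with $(\alpha,\hat\beta)$ in the modified one. They agree before $\kappa$, and a.s.\ neither $\alpha$ nor $\beta$ fires at $\kappa$. If Player 1 has a bullet left at $\kappa$, the two continuation payoffs are at least $2p^1_\kappa-1$ and at most $1$. If only Player 2 has one, they are at least $-1$ and at most $-p^2_\kappa$. Otherwise both are $0$. Hence $\underline V\ge V^\delta-\delta-2\E[1-p^1_\kappa\wedge p^2_\kappa]$. Combine this with the symmetric bound for $\overline V$, and let $\delta\to0$.
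\end{proof}

\section{Proofs of Theorems \ref{t1} and \ref{t2}}
Fix a game of timing. Let $e(\delta)$ be the expectation of $\sup|U(\pi)-U(\pi')|$, where the supremum is over plays with the same word whose corresponding times differ by at most $\delta$. By (U1), $e(\delta)\to0$ as $\delta\to0$. Put
$$h_n:=2^{-n}T,\qquad D_n:=\{0,h_n,\dots,T\},\qquad D:=\bigcup_nD_n.$$
A \emph{path} of Player $i$ on a set of dates is a map into $W_i$ that is nondecreasing for the prefix order. Paths on $D_n$ are identified with records.

In the discrete game $G^i_n$, Player $i$ is the \emph{leader} and the other player $j$ is the \emph{follower}. At each date of $D_n$, first the leader and then the follower may extend his word. The leader also sees his own filtration one step ahead. Formally, strategies are families of random paths on $D_n$, indexed by the opponent's signal lists with times in $D_n$, such that
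\begin{align*}
\text{leader:}&\quad a^x(d)=a^{x_{<d}}(d)\text{ is $\cH^i_{d+h_n}$-measurable},\\
\text{follower:}&\quad \beta^y(d)=\beta^{y_{\le d}}(d)\text{ is $\cH^j_d$-measurable}.
\end{align*}
Let $K^x(p):=P(a^x=p\,|\,\F)$ and $L^y(q):=P(\beta^y=q\,|\,\F)$. Since the seeds are independent, the expected payoff is
\begin{equation}\label{bil}
J^i_n(a,\beta)=\E\sum_{p,q}K^{\sig q}(p)\,L^{\sig p}(q)\,U(p,q),
\end{equation}
where $U(p,q)$ is the payoff of the play that merges $p$ and $q$ with the leader first at each date.

\begin{lemma}\label{l1}
The game $G^i_n$ has a value $v^i_n$, and both players have optimal strategies.
\end{lemma}
\begin{proof}
The kernels $K$ of the leader are exactly the families of random probability vectors whose marginals on the dates up to $d$ are $\F^i_{d+h_n}$-measurable and depend only on $x_{<d}$, for each $d$. Indeed, such a family is realized by drawing the path date by date from the ratios of successive marginals, as in Kuhn's theorem. The kernels of the follower have a similar description. Both sets are convex, closed in $L^2$ and uniformly bounded, hence weakly compact. On their product, \eqref{bil} is bilinear and separately weakly continuous. Such a function has a saddle point by the minimax theorem \cite{Si}.
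\end{proof}

The next lemma avoids ties by small random delays, a device familiar from \cite{FK,LS}.

\begin{lemma}\label{l2}
We have $\underline V\ge v^2_n-e(h_n)$ and $\overline V\le v^1_n+e(h_n)$. These bounds are guaranteed by strategies that a.s.\ produce no ties against any opponent.
\end{lemma}
\begin{proof}
We prove the first bound. Let $\hat\alpha$ be optimal for Player 1 in $G^2_n$. Using a separate part of his seed, he draws independent times $t_d$, uniform on $(d,d+h_n)$, for $d\in D_n\setminus\{T\}$. He assigns a signal heard at time $t$ to the first date $d$ with $t<t_d$, or to $T$ if there is none. At time $t_d$ he makes the moves that $\hat\alpha$ prescribes for date $d$, and he omits those of date $T$. This is a strategy $\alpha$ of the continuous game.

Let $\beta$ be any strategy of Player 2. For a list $y$ with times in $D_n$, let $\check y$ be obtained by moving each date $d<T$ to $t_d$ and deleting the entries of date $T$. Up to and including time $t_d$, the record of Player 2 agrees with one of the finitely many records $\beta^{\check y}$ with $y=y_{<d}$. These do not depend on $t_d$, so a.s.\ he does not move at $t_d$.

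Set $b^y(d):=\beta^{\check y}(t_d-)$ for $d<T$ and $b^y(T):=\beta^{\check y}(T)$. If the $t_d$ are counted as part of the seed of Player 2, then $b$ is a leader's strategy in $G^2_n$. We get $\pi(\alpha,\beta)$ from the play of $\hat\alpha$ against $b$ by deleting the final moves of Player 1 at $T$ and shifting all other times by at most $h_n$. By (U3), $\E[U(\pi(\alpha,\beta))]\ge v^2_n-e(h_n)$.
\end{proof}

A \emph{limit plan} of Player $i$ is a family of random paths $a^x$ on $D$, indexed by the opponent's signal lists with times in $D$, such that $a^x(d)=a^{x_{<d}}(d)$ is $\cH^i_d$-measurable for all $d\in D$. By restriction, it is a leader's strategy in every $G^i_m$. The compactness argument below follows the idea of Baxter and Chacon \cite{BC}.

\begin{lemma}\label{l3}
There are limit plans $a$ of Player 1 and $b$ of Player 2 such that, for every $m$ and all follower's strategies $\beta$ in $G^1_m$ and $\alpha$ in $G^2_m$,
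$$J^1_m(a,\beta)\ge\limsup_nv^1_n-e(h_m)\quad\text{and}\quad J^2_m(b,\alpha)\le\liminf_nv^2_n+e(h_m).$$
\end{lemma}
\begin{proof}
We construct $a$.

\emph{Step 1: the limit kernel.} Let $a_n$ be optimal for the leader in $G^1_n$, and let $n\ge m$. The strategy $\beta$ can be used in $G^1_n$ by moving only at dates of $D_m$ and rounding the times of the signals up to $D_m$. Rounding up all times in the resulting play gives the play in $G^1_m$ of the restriction of $a_n$ against $\beta$. Hence
\begin{equation}\label{restr}
J^1_m(a_n,\beta)\ge v^1_n-e(h_m).
\end{equation}

The paths on $D$ form a compact subset of $W_1^D$. Its cylinder sets $C$, those determined by finitely many dates, form a countable algebra of compact open sets. Choose a subsequence along which $v^1_n$ tends to its upper limit and $P(a_n^x\in C\,|\,\F)$ converges weakly in $L^2$ for all $x$ and $C$. The limits are a.s.\ finitely additive in $C$, so by compactness they extend to probability kernels $K^x$. If $C$ is determined by dates up to $d$, the right continuity of $\bF^1$ gives
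\begin{equation}\label{causal}
K^x(C)=K^{x_{<d}}(C),\quad\text{and this variable is $\F^1_d$-measurable.}
\end{equation}
By \eqref{bil} and \eqref{restr}, it remains to find a limit plan in which $a^x$ has conditional law $K^x$ given $\F$.

\emph{Step 2: realization by a seed.} Split $u_1$ into countably many independent uniform variables. We use induction on the number of distinct times in $x$. If $s$ is the last time in $x$, put $a^x:=a^{x_{<s}}$ on the dates up to $s$, which has the right law by \eqref{causal}. If $x$ is empty, let $s$ be a fictitious date before $0$ at which the word is empty. We now add the letters after $s$ one at a time.

Let $p$ be the canonical path under $P(d\omega)K^x(\omega,dp)$. Let $p^k$ be $p$ with only the first $k$ letters added after date $s$ retained, so that $p^0$ is determined by the dates up to $s$ and $p^N=p$. For $d>s$ put $E^k_d:=\{|p(d)|\ge|p(s)|+k\}$, where $|\cdot|$ is the length of a word. Suppose that $p^{k-1}$ has been realized as an adapted path, and consider
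$$c_d:=P(E^k_d\,|\,\F,p^{k-1}).$$
This variable vanishes off $E^{k-1}_d$. On $E^{k-1}_d$ the path $p^{k-1}$ is constant after $d$, so it is determined by its restriction to $[0,d]$. By \eqref{causal}, $\F$ and $p|_{[0,d]}$ are conditionally independent given $\F^1_d$. Therefore $c_d$ is measurable with respect to $\F^1_d$ and $p^{k-1}|_{[0,d]}$. It is also nondecreasing in $d$. With a fresh uniform variable $\zeta$, declare that $E^k_d$ occurs when $\zeta\le c_d$. This realizes the increasing family $(E^k_d)_d$ with the correct conditional law, in an adapted way.

Finally, use another fresh uniform variable to draw the $k$-th new letter from its conditional law given $\F$, $p^{k-1}$ and this family. On $E^k_d$, both $p^{k-1}$ and the family are determined by their restrictions to $[0,d]$. So, as before, on $E^k_d$ this law depends only on $\F^1_d$ and those restrictions. Thus $p^k$ is realized as an adapted path.
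\end{proof}

\begin{lemma}\label{l4}
Assume {\rm(H)}. Let $p$ and $q$ be paths on $D$ of Players 1 and 2, adapted to $\bH^1$ and $\bH^2$. Let $s\in D\setminus\{T\}$ and $\eps>0$. For some $m$, there is a random partition of $(s,T]$ into blocks $(\lambda,\mu]$ whose successive endpoints are $D_m$-valued public stopping times, with the following properties. Each block has an $\F^0_\lambda$-measurable label: it is a \emph{cell}, a \emph{window of Player 1} or a \emph{window of Player 2}. A window of Player $i$ comes with an $\cH^i_\lambda$-measurable \emph{guess} $Z\in W_i$. With probability at least $1-\eps$:
\begin{itemize}
\item[(1)] every block has length at most $\eps$;
\item[(2)] $Z=p(\mu)$ in every window of Player 1, and $Z=q(\mu)$ in every window of Player 2;
\item[(3)] if $p(\mu)\ne p(\lambda)$ and $q(\mu)\ne q(\lambda)$ for a cell, then $[\lambda,\mu]$ contains a calm instant.
\end{itemize}
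\end{lemma}
\begin{proof}
The \emph{move times} $\inf\{d\in D:|p(d)|\ge k\}$, $1\le k\le N$, are $\bH^1$-stopping times, and those of $q$ are $\bH^2$-stopping times. Call a finite move time of both paths a \emph{collision}. By (H), there are foreseeable times $\theta_1,\dots,\theta_L$ that, with probability at least $1-\eps/3$, include every collision in $(s,T]$ that is not calm. Assign to each $\theta_l$ an \emph{owner}, a player by whom it is foreseeable. Replace $\theta_l$ by $\infty$ where $\theta_l\le s$ or $\theta_l=\theta_{l'}$ for some $l'<l$. The times remain predictable, and their finite values are now distinct.

Suppose that Player 1 owns $\theta_l$; the other case is symmetric. No bounded $\bH^1$-martingale jumps at $\theta_l$. This holds for the martingales $f(u_1)M$, with $f$ bounded and $M$ a bounded $\bF^1$-martingale. Their terminal values span a dense subspace of $L^2(\cH^1_T)$, so the general case follows from Doob's inequality. Let $(\theta_l^k)_k$ be public stopping times announcing $\theta_l$. On $\{\theta_l<T\}$, the word $p(\theta_l+)$ is $\cH^1_{\theta_l}$-measurable, and therefore
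$$P\big(\theta_l<T,\ p(\theta_l+)=z\,\big|\,\cH^1_{\theta_l^k}\big)\longrightarrow1_{\{p(\theta_l+)=z\}}\quad\text{as }k\to\infty.$$
Let $Z_l$ be a word $z$ that maximizes the left-hand side.

Fix $k$ so large that the following hold with probability at least $1-\eps/3$. The intervals $[\theta^k_l,\theta_l]$ with $\theta_l<T$ are disjoint, lie in $(s,T)$, and are shorter than $\eps/2$. For each of them, $Z_l$ is the owner's word just after $\theta_l$. If $\theta_l=\infty$, then $\theta^k_l>T$.

Next choose $m$ such that $s\in D_m$, $2h_m\le\eps$, and, with probability at least $1-\eps/3$, any two distinct points among $s$, the finite move times and the endpoints of these intervals are more than $2h_m$ apart. Let $\lambda_l$ and $\mu_l$ be the first points of $D_m$ strictly after $\theta_l^k$ and $\theta_l$ respectively, or $T$ if there is no such point. Also put $\lambda_0:=s$, $\mu_0:=s+h_m$ and $Z_0:=p(s+)$, with Player 1 as owner. Each $Z_l$ is known to its owner at $\lambda_l$.

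Build the partition from left to right. Suppose that it has reached $d<T$. If $\lambda_l=d<\mu_l$ for some $l\ge0$, take the least such $l$, and let the next block be $(d,\mu_l]$, a window of its owner with guess $Z_l$. Otherwise the next block is the cell $(d,d+h_m]$. This has the required measurability.

On the intersection of the three events above, the nonempty intervals $(\lambda_l,\mu_l]$ are disjoint, so all of them are blocks, and (1) and (2) hold. If both paths change over a cell $(d-h_m,d]$, then both have a move time in $[d-h_m,d]$. These times must coincide, in a collision $t$. If $t=s$, then $d=\mu_0$. If $t=\theta_l$, then $\lambda_l<d\le\mu_l$. In either case $d$ would lie in a window. Hence $t$ is calm, which proves (3).
\end{proof}

\begin{lemma}\label{l5}
Under {\rm(H)}, $\limsup_nv^1_n\le\liminf_nv^2_n$.
\end{lemma}
\begin{proof}
Take $a$ and $b$ from Lemma~\ref{l3}, and fix $\eps>0$. We shall construct $m$ and follower's strategies $\beta$ in $G^1_m$ and $\alpha$ in $G^2_m$. We then compare the play $A$ of $a$ against $\beta$ with the play $B$ of $b$ against $\alpha$. Both $a$ and $\alpha$ use the seed $u_1$, and both $b$ and $\beta$ use $u_2$.

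\emph{Step 1: the partitions.} A \emph{state} is a triple $(s,x,y)$, where $s\in D\setminus\{T\}$ and $x,y$ are signal lists of Players 2 and 1 with times in $D\cap[0,s]$. Let $S_0$ be the finite set of states with $s=0$. Given $S_r$, apply Lemma~\ref{l4} to $a^x$, $b^y$ and $s$ for each $(s,x,y)\in S_r$, with $\eps/|S_r|$ in place of $\eps$. Choose $m_r$ with $h_{m_r}\le\eps$ and at least as large as all grid levels used so far. Let $S_{r+1}$ be the finite set of states whose times all lie in $D_{m_r}$. Put $m:=m_N$.

On an event $\Omega_\eps$ of probability at least $1-(N+1)\eps$, properties (1)--(3) hold for all the partitions chosen for $r=0,\dots,N$.

\emph{Step 2: the two plays.} Throughout, $x$ lists the signals emitted so far by Player 2 in $A$, and $y$ lists those emitted so far by Player 1 in $B$. At date $0$, each follower plays the word that his own limit plan prescribes for date $0$, which does not depend on any signal. Round $0$ starts from the resulting state.

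In round $r$, starting from $(s,x,y)\in S_r$, we go through the blocks $(\lambda,\mu]$ chosen for this round and this state.
\begin{itemize}
\item In a cell, the leaders follow $a^x$ in $A$ and $b^y$ in $B$. At date $\mu$, Player 1 extends his word in $B$ to $a^x(\mu)$, and Player 2 extends his word in $A$ to $b^y(\mu)$.
\item In a window of Player 1, he extends his word in $B$ to the guess $Z$ already at date $\lambda$. This turns $y$ into a list $y'$. The leaders follow $a^x$ in $A$ and $b^{y'}$ in $B$. At date $\mu$, Player 2 extends his word in $A$ to $b^{y'}(\mu)$.
\item A window of Player 2 is treated symmetrically.
\end{itemize}
If a signal is emitted in the block and $\mu<T$, then round $r+1$ starts from $\mu$ and the updated lists. There are at most $N$ signals, so no round beyond round $N$ is needed.

\emph{Step 3: the followers can carry this out.} Consider Player 1 in $B$. He knows $y$. He reconstructs $x$ by keeping the signals heard at date $0$ and re-dating those heard during each block $(\lambda,\mu]$. He dates them $\lambda$ if the block is a window of Player 2, and $\mu$ otherwise. He can do so at date $\mu$, which is the first time he needs them. Given the round and the state, the blocks are public. His guesses are $\cH^1_\lambda$-measurable, and the words $a^x(\mu)$ are $\cH^1_\mu$-measurable for every $x$. If a prescribed word does not extend his current word, or if one of his guesses proves wrong, he makes no further move. This defines a follower's strategy $\alpha$, and $\beta$ is defined in the same way.

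On $\Omega_\eps$, the following hold by induction over the blocks: the two followers compute the same round and state, the plays are those of Step 2, and at the end of each block each player has the same word in $A$ and in $B$. Indeed, at the start of a block the current lists are those of the state that opened the round, so by (2) any guess is correct. Each player therefore adds the same letters in both plays, and the followers reconstruct the lists correctly. Signals dated $d$ do not affect $a$ or $b$ at dates up to $d$, so updating the lists is consistent with the moves already made.

\emph{Step 4: the payoffs.} On $\Omega_\eps$, each of the two plays consists of a group of moves at date $0$ followed by one group for each block. In a window, the owner's letters come first in both plays. At date $0$ and in a cell, the letters of Player 1 come first in $A$, and those of Player 2 come first in $B$.

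For each block choose an instant in $[\lambda,\mu]$, and take it calm if the block is a cell in which both players move. This is possible by (3). In both plays, shift all moves of each block to the chosen instant, keeping their order. By (1), no time changes by more than $\eps$. The shifted play $B'$ is obtained from the shifted play $A'$ by a sequence of interchanges at calm instants, each of which puts a move of Player 2 ahead of a move of Player 1. Here we use (U2) at date $0$. Hence $U(A')\le U(B')$, and
$$J^1_m(a,\beta)=\E[U(A)]\le\E[U(B)]+2e(\eps)+2\E[U^*1_{\Omega_\eps^c}].$$
Since $\E[U(B)]=J^2_m(b,\alpha)$ and $h_m\le\eps$, Lemma~\ref{l3} gives
$$\limsup_nv^1_n\le\liminf_nv^2_n+4e(\eps)+2\E[U^*1_{\Omega_\eps^c}].$$
Now let $\eps\to0$.
\end{proof}

\begin{lemma}\label{l6}
Condition {\rm(H)} holds in cases {\rm(a)}, {\rm(b)} and {\rm(c)} of Theorem~\ref{t2}.
\end{lemma}
\begin{proof}
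Case (a) is immediate. In cases (b) and (c), \eqref{ci} holds for $i=2$. Let $\tau,\rho$ be as in (H), and let $\Lambda$ be the distribution function of a regular conditional law of $\rho$ given $\cH^1_T$. Integrating out the seeds and using \eqref{ci}, we get $\Lambda_t=P(\rho\le t\,|\,\F^0_t)$. So $\Lambda$ is $\bF^0$-adapted, and its jumps in $(0,T)$ are exhausted by countably many public stopping times with values in $(0,T)\cup\{\infty\}$. As $\tau$ is $\cH^1_T$-measurable,
$$P(0<\tau=\rho<T,\ \Delta\Lambda_\tau=0)=0.$$
The instants $0$ and $T$ are calm. It therefore suffices to cover each public stopping time $\theta$ with values in $(0,T)\cup\{\infty\}$ by foreseeable times.

All $\bF^0$-martingales are continuous on $(0,T)$. This is assumed in (b). In (c), \eqref{ci} makes them martingales for both players, so a jump would be a simultaneous surprise. Consequently $1_{\{\theta\le\cdot\}}$ differs from its compensator by a continuous process, since neither jumps at $0$ or $T$. Thus every such $\theta$ is predictable. In case (b) it is then foreseeable by Player 2.

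In case (c), for a martingale $M$ of either player, put
$$\phi(M):=P(\theta<T,\ \Delta M_\theta\ne0\,|\,\F^0_T).$$
By \eqref{ci}, $\phi(M)1_{\{\theta\le t\}}$ is $\F^0_t$-measurable for each $t$, so $\phi(M)$ is $\F^0_\theta$-measurable. By \eqref{ci} with $t=T$ and the absence of simultaneous surprises, $\phi(M^1)\phi(M^2)=0$ whenever $M^i$ is an $\bF^i$-martingale. Let $E\in\F^0_\theta$ be the essential union of the events $\{\phi(M^2)>0\}$. No $\bF^1$-martingale jumps at $\theta$ on $E$, and no $\bF^2$-martingale jumps at $\theta$ on $E^c$. The restrictions of $\theta$ to $E$ and to $E^c$, set to $\infty$ elsewhere, are therefore foreseeable by Players 1 and 2 respectively.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t2}}]
By Lemmas \ref{l2} and \ref{l5},
$$\overline V\le\liminf_nv^1_n\le\limsup_nv^1_n\le\liminf_nv^2_n\le\limsup_nv^2_n\le\underline V\le\overline V.$$
So the value exists, both sequences converge to it, and the strategies of Lemma~\ref{l2} are $\eps$-optimal for large $n$. The last assertion is Lemma~\ref{l6}.
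\end{proof}

We turn to the converse. The point is that a continuous cost can prevent a player from moving before a surprise, while leaving him free to move exactly at it. Call an $\bF^i$-stopping time $\theta$ with values in $(0,T)\cup\{\infty\}$ a \emph{barrier} for Player $i$ if there is a continuous process $C\ge0$, not necessarily adapted, such that $\E[\sup_tC_t]<\infty$, $C_\theta=0$ on $\{\theta<T\}$, and
\begin{equation}\label{bar}
\E[C_\sigma\,|\,\F^i_\sigma]\ge P(\sigma<\theta<T\,|\,\F^i_\sigma)\quad\text{for all $\bF^i$-stopping times }\sigma\le T.
\end{equation}

\begin{lemma}\label{l7}
The jump times in $(0,T)$ of an $\bF^i$-martingale $M$ are covered by countably many barriers for Player $i$.
\end{lemma}
\begin{proof}
They are covered by countably many stopping times $\theta'$ with values in $(0,T)\cup\{\infty\}$, each of which is totally inaccessible or predictable. In the first case the compensator $\Lambda$ of $1_{\{\theta'\le\cdot\}}$ is continuous and constant after $\theta'$. So $\theta'$ is a barrier, with $C_t=\Lambda_T-\Lambda_t$.

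In the second case let $E:=\{\theta'<T,\ \Delta M_{\theta'}>0\}$; negative jumps are handled in the same way. Since $\E[\Delta M_{\theta'}\,|\,\F^i_{\theta'-}]=0$ on $\{\theta'<T\}$, the events
$$E_k:=\{\theta'<T,\ P(E^c\,|\,\F^i_{\theta'-})\ge1/k\},\qquad k\ge1,$$
cover $\{\theta'<T\}$ a.s. Let $\theta$ equal $\theta'$ on $E\cap E_k$ and $\infty$ elsewhere, and let $C_t:=k1_{E_k\setminus E}$. Then $C_\theta=0$ on $\{\theta<T\}$. For $G\in\F^i_\sigma$ we have $G\cap\{\sigma<\theta'\}\in\F^i_{\theta'-}$, and so
$$\E[1_GC_\sigma]\ge P(G\cap\{\sigma<\theta'\}\cap E_k)\ge P(G\cap\{\sigma<\theta<T\}).$$
Thus $\theta$ is a barrier.
\end{proof}

\begin{lemma}\label{l8}
If there is a simultaneous surprise, then some game of timing with two silent moves per player has no value.
\end{lemma}
\begin{proof}
By Lemma~\ref{l7}, there are barriers $\theta_1,\theta_2$ for the two players, with processes $C^1,C^2$, such that $\Gamma:=\{\theta_1=\theta_2<T\}$ has positive probability. Let $s_1\le s_2$ and $t_1\le t_2$ be the times of the moves of Players 1 and 2, where a missing move counts as coming last, at time $T$. Put
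$$w(t):=1-t/T,\qquad g(t):=1_\Gamma\,w(t)\,t/T,\qquad R(s,t):=g(s\wedge t)\sgn(t-s).$$
At equal times the sign is again read from the order of the play, and it averages to $0$ under the coin. Define
\begin{align*}
\Phi&:=4R(s_1,t_1)-2R(s_2,t_1)-2R(s_1,t_2)+R(s_2,t_2),\\
U&:=\Phi-10\,w(s_1)C^1_{s_1}+10\,w(t_1)C^2_{t_1}.
\end{align*}
Since $g(0)=g(T)=w(T)=0$, conditions (U1)--(U3) hold.

Fix a strategy of Player 1. Let Player 2 choose $t_1=\theta_2\wedge T$ and $t_2=(\theta_2+1/k)\wedge T$, so that the last term of $U$ vanishes. On $\Gamma\cap\{s_1\ge\theta_1\}$, after averaging over the coin, $\Phi/g(\theta_1)$ converges as $k\to\infty$ to
$$\begin{cases}0+0-2+1=-1,&\text{if }\theta_1=s_1=s_2,\\ 0+2-2-1=-1,&\text{if }\theta_1=s_1<s_2,\\ -4+2+2-1=-1,&\text{if }\theta_1<s_1.\end{cases}$$
On $\Gamma\cap\{s_1<\theta_1\}$ we have $\Phi\le9w(s_1)\le10w(s_1)-g(\theta_1)$, and off $\Gamma$ we have $\Phi=0$. Let $c:=\E[g(\theta_1\wedge T)]>0$. It follows that
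$$\limsup_{k\to\infty}\E[U]\le-c+10\,\E\big[w(s_1)\big(1_{\{s_1<\theta_1<T\}}-C^1_{s_1}\big)\big]\le-c.$$
The last inequality is \eqref{bar}, which applies because $s_1$ is an $\bF^1$-stopping time for each value of the seed. Hence $\underline V\le-c$. Exchanging the players changes the sign of $\Phi$, so the same argument gives $\overline V\ge c$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t1}}]
Lemma~\ref{l8} shows that (ii) implies (i), for arbitrary filtrations.

Conversely, assume (i), and let $Q$ be the probability in Assumption~\ref{as}. Every $(Q,\bF^i)$-martingale is a quotient of two $(P,\bF^i)$-martingales, the denominator being the strictly positive density process. So there is no simultaneous surprise under $Q$ either. The game with payoff $U$ under $P$ has the same strategies and expected payoffs as the game with payoff $U\,dP/dQ$ under $Q$, and the latter satisfies (U1)--(U3). It has a value by Theorem~\ref{t2}(c).

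Finally, if $\bF^1=\bF^2$, then Assumption~\ref{as} holds with $\bF^0=\bF^1$, and (i) says that no martingale jumps in $(0,T)$.
\end{proof}

\section{Existence of the value under delayed information}
The counterexamples above depend on exact synchronization of the two filtrations. This is always so when the value fails to exist. Fix a game of timing and arbitrary filtrations. For $\ell\ge0$, let $\underline V(\ell)$, $\overline V(\ell)$, $G^i_n(\ell)$ and $v^i_n(\ell)$ refer to the game in which the filtration of Player 2 is replaced by $(\F^2_{(t-\ell)^+})_{0\le t\le T}$. Signals are still heard at once.

\begin{theorem}
If $\ell<\ell'$, then $\overline V(\ell)\le\underline V(\ell')$. Consequently, $\underline V(\ell)=\overline V(\ell)$ for all but countably many $\ell$.
\end{theorem}
\begin{proof}
Take $n\ge1$ with $3h_n\le\ell'-\ell$, and number the dates of $D_n$ by $0,\dots,K$. Let $a$ be optimal for Player 1 in $G^1_n(\ell)$. He can use it as the follower in $G^2_n(\ell')$ in the following way. At date $k\ge1$ he makes the moves that $a$ prescribes for date $k-1$, and he treats a signal of date $k$ as one of date $(k-2)^+$.

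Let $b$ be any leader's strategy of Player 2 in $G^2_n(\ell')$. It induces a follower's strategy in $G^1_n(\ell)$. At date $k\le K-2$, Player 2 extends his word to the one that $b$ prescribes for date $k+2$ when the signals of Player 1 are postponed by one date. After date $K-2$ he does not move. He has the information needed for this because $(k+3)h_n-\ell'\le kh_n-\ell$.

Write $a_k$ and $b_k$ for the words that $a$ and $b$ add at their own date $k$. The plays in $G^1_n(\ell)$ and $G^2_n(\ell')$ have the words
$$a_0\,b_0b_1b_2\,a_1\,b_3\cdots b_K\,a_{K-1}\,a_K\qquad\text{and}\qquad b_0b_1\,a_0\,b_2\,a_1\,b_3\cdots b_K\,a_{K-1}.$$
To pass from the first play to the second, delete $a_K$, interchange $a_0$ with $b_0b_1$ at time $0$, and shift the times by at most $2h_n$. By (U3) and (U2), the first two operations do not decrease $U$. Hence $v^2_n(\ell')\ge v^1_n(\ell)-e(2h_n)$. By Lemma~\ref{l2},
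$$\overline V(\ell)\le\underline V(\ell')+2e(h_n)+e(2h_n),$$
and we let $n\to\infty$. The open intervals $(\underline V(\ell),\overline V(\ell))$ are therefore pairwise disjoint, so at most countably many of them are nonempty.
\end{proof}

\end{document}
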